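\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\spec{\mathscr{S}}
\def\calD{\mathscr{D}}
\def\calP{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lev}{Lev}
\newcommand{\ideal}[1]{\mathsf{I}(#1)}

\title{Representing sets by rank-constrained\\ linear matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which subsets of $\RR^n$ are feasible sets of rank-constrained
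semidefinite programs, when the matrix may have any size but no auxiliary
variables are allowed. We answer this for compact sets and for the least rank
at which the program is feasible. If the Zariski closure of a set $F$ has no
real singular point outside $F$, three conditions are necessary and
sufficient. The set must be a union of connected components of a real algebraic
set. Each of its points must be the unique and nondegenerate minimizer of a
linear function. Its convex hull must meet no real line that contains a
non-real point of the closure, or is tangent to the closure outside $F$. This
extends the rigid convexity of Helton and Vinnikov to every codimension. A
refinement of the last condition covers arbitrary singularities, and is
decidable for all curves. Whenever a representation exists, there is one of
some size $m$ with rank bound $m-2$.
\end{abstract}

\section{Introduction}

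\subsection{Problem statement}

Fix real symmetric $m\times m$ matrices $A_0,\ldots,A_n$, and put
$A(x)=A_0+x_1A_1+\cdots+x_nA_n$. As in \cite{Naldi}, we attach to this linear
matrix its spectrahedron and its determinantal varieties,
\[
\spec=\{x\in\RR^n : A(x)\succeq 0\},\qquad
\calD_r=\{x\in\CC^n : \rank A(x)\le r\}.
\]
The rank-constrained semidefinite program $\text{(SDP)}_r$ minimizes a linear
function on
\begin{equation}\label{feas}
F=\spec\cap\calD_r .
\end{equation}
Algorithms for $\text{(SDP)}_r$ start from $A$ and $r$. We go in the other
direction: given $F\subset\RR^n$, are there $A$ and $r$ such that \eqref{feas}
holds?

For $r=m$ this is the problem of recognizing spectrahedra. Our subject is the
opposite end of the range, where $r$ is as small as feasibility permits. We call
a non-empty compact set $F$ a \emph{minimal-rank set} if it has the form
\eqref{feas} with $\rank A(x)=r$ for all $x\in F$. These are the compact
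solution sets of rank minimization problems over spectrahedra. They include the
non-empty compact feasible sets of generic programs with $n<\binom{m-r+2}{2}$,
since $\calD_{r-1}$ is then empty.

The goal of this paper is to characterize minimal-rank sets.

\subsection{Contribution}\label{contribution}

Throughout, $F\subset\RR^n$ is non-empty and compact, $C$ is its convex hull,
and $Z$ is its Zariski closure in complex projective space $\PP^n$. Consider
the following properties.
\begin{itemize}
\item[(P1)] $F$ is a union of connected components of $Z\cap\RR^n$.
\item[(P2)] For every $x\in F$ there is a real polynomial $g$ which agrees on
$F$ with an affine function, is positive on $F\setminus\{x\}$, and satisfies
$g(x)=0$, $\nabla g(x)=0$ and $\nabla^2g(x)\succ0$.
\item[(P3)] No real line meeting $C$ contains a non-real point of $Z$, or is
tangent to $Z$ at a real point outside $F$.
\end{itemize}
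Property (P2) says that $x$ is the unique minimizer of a linear function on
$F$, and that the second-order sufficient condition holds there; $g$ is an
augmented Lagrangian. Our results are the following.
\begin{itemize}
\item If $Z$ is smooth at its real points outside $F$, then $F$ is a
minimal-rank set \emph{if and only if} it satisfies (P1), (P2) and (P3). The set
$F$ itself may be singular or disconnected, and of any dimension.
\item With no assumption on $Z$, the equivalence holds once (P3) is replaced by
a condition of the same kind on a modification of $Z$. For curves the
modification is canonical.
\item Every minimal-rank set is already obtained with $r=m-2$.
\end{itemize}
For feasible sets on which the rank varies we prove only a necessary condition.

\subsection{Motivations}

The exact algorithms of \cite{HNS,Naldi} replace the semialgebraic set
\eqref{feas} by real algebraic sets. At the minimal rank nothing is lost, since
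$F$ consists of entire connected components of $\calD_r\cap\RR^n$. It is natural
to ask how special these components are. Being in convex position is clearly
necessary. It turns out that even (P2) is not sufficient, and that what is
missing is a condition on the points of $Z$, real or not, that lie outside the
feasible set.

A second motivation is to compare rank bounds. The constraint
$\rank A(x)\le m-1$ only selects the boundary of a strictly feasible
spectrahedron, and one could expect each further unit of corank to produce new
sets. For minimal-rank sets this hierarchy stops at corank two.

\subsection{Previous work}

Helton and Vinnikov \cite{HV} showed that a real line through an interior point
of a spectrahedron meets its algebraic boundary in real points only. They called
this rigid convexity, and proved the converse in the plane. Rational
representations of smooth plane curves are given in \cite{KNP}. In higher
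dimension, smooth hyperbolicity cones are projections of spectrahedra \cite{NS},
while a hyperbolicity cone that is not spectrahedral is constructed in the
preprint \cite{OpenAI}. Closest to our existence statement is a theorem of
Kummer \cite{Kummer}: a hyperbolic hypersurface without real singular points
lies in the determinantal hypersurface of a definite linear matrix. The
spectrahedron of that matrix is not prescribed. All these results concern
hypersurfaces, for which (P3) is a strict form of rigid convexity.

Hyperbolicity in higher codimension is studied in \cite{SV,KS}. It is defined
there through linear spaces of complementary dimension and leads to matrices in
Pl\"ucker coordinates, whereas (P3) involves lines in every codimension. The
possible numbers of corank-two points on generic three-dimensional spectrahedra
of size four and five are found in \cite{DI,ORSV,BKK}. We know of no earlier
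criterion for a given set of higher codimension to have the form \eqref{feas}.

The necessity of (P1) is due to \cite{HNS}. For manifolds, (P2) is the strict
convexity of \cite{Ghomi}. Our analytic tool is Quillen's theorem on Hermitian
forms \cite{Quillen}, in the matrix version of \cite{CD}; forms with zeros are
studied in \cite{Varolin}. Hermitian sums of squares were used in \cite{GKVW} to
obtain determinantal representations of multiples of stable polynomials. The
kernel \eqref{bezout} below is a variant of the classical B\'ezoutian.

\subsection{Outline of main results}

In Section \ref{prelim} we attach a real linear space to each point of a model
of $Z$, and compare it with secant and tangent lines (Lemma \ref{spaces}). We
also adapt Quillen's theorem to forms with one zero (Lemma \ref{onezero}). The
general characterization is Theorem \ref{main}. Its necessity part is proved in
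Section \ref{necessity}, and the linear matrix is built in Section
\ref{construction}. Section \ref{effective} derives the criterion (P1)--(P3)
(Corollary \ref{smooth}), the case of curves (Corollary \ref{curves}) and
decidability (Corollary \ref{decide}). Examples are collected in Section
\ref{examples}.

\section{Preliminaries}\label{prelim}

\subsection{General notation}

We identify $x\in\RR^n$ with the vector $(1,x)$ and with the corresponding point
of $\PP^n$. Affine functions thus become linear forms, and
$A(z)=z_0A_0+\cdots+z_nA_n$. Algebraic sets are reduced, possibly reducible, and
are called real if they are stable under conjugation. A non-real point of
$\PP^n$ lies on exactly one real line. We write $\ideal{X}$ for the ideal of
$X$, and $T_zZ\subset\PP^n$ for the embedded Zariski tangent space. When a form
is evaluated at a projective point, the point is represented by a unit vector
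for $\langle\zeta,\omega\rangle=\sum\zeta_i\bar\omega_i$.

A \emph{Hermitian kernel} of degree $d$ is a polynomial
\[
h(\zeta,\omega)=\sum_{|\alpha|=|\beta|=d}c_{\alpha\beta}\,
\zeta^\alpha\bar\omega^\beta,\qquad c_{\beta\alpha}=\overline{c_{\alpha\beta}}.
\]
Let $X\subset\PP^N$ be algebraic, and let $v$ be a column of monomials forming a
basis of $\CC[\zeta]_d/\ideal{X}_d$. On $X\times X$ we have
$h(\zeta,\omega)=v(\omega)^*Hv(\zeta)$ for a unique Hermitian matrix $H$, the
\emph{Gram matrix} of $h$.

For $q\in X$, we call $h$ \emph{$q$-positive} if $H\succeq0$ and
$\ker H=\CC v(q)$. Equivalently, $h=\sum_jf_j(\zeta)\overline{f_j(\omega)}$ on
$X\times X$, where the $f_j$ span, modulo $\ideal{X}$, the forms of degree $d$
vanishing at $q$. The ideal of a point is generated by linear forms. Hence, for
$d\ge1$, multiplication by $\langle\zeta,\omega\rangle$ preserves
$q$-positivity.

A \emph{tangent direction} at $q$ is a unit vector $\xi\perp q$ with
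$df_q(\xi)=0$ for all $f\in\ideal{X}$. For such $\xi$ put
\[
\Lev_qh(\xi)=\sum_{i,j}\xi_i\bar\xi_j\,
\frac{\partial^2h}{\partial\zeta_i\,\partial\bar\omega_j}(q,q).
\]
This number depends only on the restriction of $h$ to the cone over $X$, near
$q$ in each argument. Suppose that $h(q,\cdot)=0$ on $X$. Then $h$ and its first
derivatives along $\xi$ vanish at $(q,q)$, so every Hermitian kernel $h'$
satisfies
\begin{equation}\label{leibniz}
\Lev_q(h'h)(\xi)=h'(q,q)\Lev_qh(\xi).
\end{equation}

\subsection{Models and secant kernels}

A \emph{model} of $Z$ is a real algebraic set $X\subset\PP^n\times\PP^e$ whose
first projection $\pi$ maps $X$ onto $Z$, and is an isomorphism over a Zariski
open subset of $Z$ containing $F$. The case $e=0$ gives $X=Z$. We view $X$
inside $\PP^N$ by the Segre embedding, with coordinates
$\zeta_{i\nu}=z_iu_\nu$. Each $y\in F$ has a single preimage $\tilde y\in X$,
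which is real.

A \emph{secant kernel} on $X$ is a tuple $k=(k_0,\ldots,k_n)$ of Hermitian
kernels of the same degree such that, writing $k_z=\sum z_ik_i$,
\begin{equation}\label{secant}
k_{\pi(\zeta)}(\zeta,\omega)=0\qquad\text{for all }\zeta,\omega\in X.
\end{equation}
Its Gram matrices form a Hermitian linear matrix $H$ with
$H(\pi(\zeta))v(\zeta)=0$ on $X$. The product of a secant kernel and a Hermitian
kernel is again a secant kernel.

The \emph{symbol} of $k$ at $p\in X$ is the real linear form
$y\mapsto k_y(p,p)$. Multiplying by $\langle\zeta,\omega\rangle$ raises the
degree and keeps the symbol, so the symbols at $p$ form a real vector space. We
denote their common zero set by $L(p)\subset\PP^n$.

Secant kernels can be constructed locally. Let $O\subset X$ be a Zariski open
neighborhood of $p$. A \emph{local kernel} on $O$ is a tuple
$k_i=\sum c^{\,i}_{ab}\,\phi_a(\zeta)\overline{\phi_b(\omega)}$ satisfying
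\eqref{secant} on $O\times O$, where the $\phi_a$ are regular functions on $O$
and the matrices $c^{\,i}$ are Hermitian. Choose a form $\psi$ of positive
degree that vanishes on $X\setminus O$ but not at $p$. For large $j$, the
products $\psi^j\phi_a$ are given by forms vanishing on $X\cap\{\psi=0\}$. Hence
$\psi(\zeta)^j\overline{\psi(\omega)}{}^{\,j}k$ is a secant kernel. This
operation multiplies the symbol at $p$ by a positive constant. When $p=\tilde x$
with $x\in F$, it does the same to $\Lev_pk_x$, as in \eqref{leibniz}. We shall
therefore use local kernels freely.

\begin{lemma}\label{spaces}
Let $X$ be a model of $Z$, and let $z\in Z$.
\begin{enumerate}
\item If $z$ is not real, then $L(p)$ is the real line through $z$, for every
$p\in\pi^{-1}(z)$.
\item If $z$ is real, then $L(p)\subset T_zZ$ for every $p\in\pi^{-1}(z)$.
\item If $z$ is real and smooth, then every real line tangent to $Z$ at $z$ lies
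in $L(p)$ for some $p\in\pi^{-1}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with Point 1. A symbol at $p$ is real and vanishes at $z$, hence on the
line. Conversely, let $a$ be a real linear form vanishing on the line. Choose
real linear forms $b,c$ with $b(z)c(\bar z)-c(z)b(\bar z)\ne0$; this number is
purely imaginary. Let $z(\zeta)\in\CC^{n+1}$ be a regular lift of $\pi$ near
$p$. Then
\[
k_y(\zeta,\omega)=\sqrt{-1}\;(a\wedge b\wedge c)
\bigl(y,z(\zeta),\overline{z(\omega)}\bigr)
\]
is a local kernel, and its symbol at $p$ is a non-zero multiple of $a$.

For Point 2, work in a real affine chart containing $z$. Let $s,t\in\CC^n$ be
the coordinates of $\pi(\zeta)$ and of $\overline{\pi(\omega)}$. For a real
polynomial $f$ vanishing on $Z$, put
\begin{equation}\label{bezout}
k^f_y(\zeta,\omega)=\Bigl(y-\frac{s+t}{2}\Bigr)^{T}
\int_0^1\nabla f\bigl(\tau s+(1-\tau)t\bigr)\,d\tau .
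\end{equation}
This is a real polynomial, symmetric in $s$ and $t$. At $y=s$ it equals
$(f(s)-f(t))/2=0$. So $k^f$ is a local kernel, with symbol
$y\mapsto(y-z)^T\nabla f(z)$ at $p$. These symbols cut out $T_zZ$.

For Point 3, take a real analytic arc $\gamma$ in $Z$ with $\gamma(0)=z$ and
with $\gamma'(0)\ne0$ along the given line. For small real $\tau\ne0$ the point
$\gamma(\tau\sqrt{-1})$ is not real, and the real line through it tends to the
given line as $\tau\to0$. Choose preimages $p_\tau\in X$ of these points, and a
limit point $p$ of the $p_\tau$. The symbol of a fixed secant kernel depends
continuously on the point, so the claim follows from Point 1.
\end{proof}

\subsection{Hermitian sums of squares}

The next lemma is the theorem of Quillen and of Catlin and D'Angelo
\cite{Quillen,CD}. We recall Quillen's argument, which applies to matrices
without change.

\begin{lemma}\label{quillen}
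Let $G(\zeta,\omega)=\sum_{|\alpha|=|\beta|=d}G_{\alpha\beta}\,
\zeta^\alpha\bar\omega^\beta$, with square matrices
$G_{\beta\alpha}=G_{\alpha\beta}^*$. Suppose that $G(\zeta,\zeta)\succ0$ for all
$\zeta\neq0$. Then, for all large $\kappa$,
\[
\langle\zeta,\omega\rangle^\kappa G(\zeta,\omega)=\sum_jw_j(\zeta)w_j(\omega)^*,
\]
where the $w_j$ are a basis of the space of columns of forms of degree
$\kappa+d$.
\end{lemma}

\begin{proof}
Use the $L^2$ product of the standard complex Gaussian measure. On polynomials,
$\partial_i$ is adjoint to multiplication by $\zeta_i$, and both have norm
$O(\sqrt\kappa)$ in degrees at most $\kappa+2d$. The reproducing kernel of the
forms of degree $\kappa$ is $\langle\zeta,\omega\rangle^\kappa/\kappa!$. Hence,
on columns $w$ of forms of degree $\kappa+d$, the operator with kernel
$\langle\zeta,\omega\rangle^\kappa G/\kappa!$ is
$\sum G_{\alpha\beta}\zeta^\alpha\partial^\beta$. By the commutation relations,
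it differs from $\sum G_{\alpha\beta}\partial^\beta\zeta^\alpha$ by an operator
of norm $O(\kappa^{d-1})$. The quadratic form of
$\sum G_{\alpha\beta}\partial^\beta\zeta^\alpha$ is
\[
\int w^*G(\zeta,\zeta)\,w\ \ge\ c\int|\zeta|^{2d}|w|^2\ \ge\ c\,\kappa^d\|w\|^2,
\]
with $c>0$ independent of $\kappa$. So the first operator is positive definite
for large $\kappa$, and its spectral decomposition gives the $w_j$.
\end{proof}

\begin{lemma}\label{onezero}
Let $X\subset\PP^N$ be algebraic and $q\in X$. Let $h$ be a Hermitian kernel
such that $h(q,\cdot)=0$ on $X$, that $h(p,p)>0$ for all
$p\in X\setminus\{q\}$, and that $\Lev_qh(\xi)>0$ for all tangent directions
$\xi$ at $q$. Then $\langle\zeta,\omega\rangle^\kappa h$ is $q$-positive for all
large $\kappa$.
\end{lemma}

\begin{proof}
Multiplying $h$ by a power of $\langle\zeta,\omega\rangle$, we may assume that
its degree $d$ is at least $2$, and that $\ideal{X}$ is generated in degrees at
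most $d$. Take unitary coordinates with $q=(1,0,\ldots,0)$, and write
$\zeta'=(\zeta_1,\ldots,\zeta_N)^T$. Since $h(q,\cdot)=0$, the row and the
column of the Gram matrix indexed by $\zeta_0^d$ vanish. Every other monomial is
divisible by an entry of $\zeta'$. Therefore
\begin{equation}\label{factor}
h(\zeta,\omega)=\zeta'^{\,T}G(\zeta,\omega)\,\overline{\omega'}
\qquad\text{on }X\times X,
\end{equation}
for an $N\times N$ matrix $G$ of degree $d-1$ with
$G(\omega,\zeta)=G(\zeta,\omega)^*$.

Let $u_1,\ldots,u_l$ be a basis of the columns $u$ of forms of degree $d-1$ such
that $u^T\zeta'\in\ideal{X}$. Let $\zeta\in\CC^{N+1}$ and $\xi\in\CC^N$ be unit
vectors with $u_j(\zeta)^T\xi=0$ for all $j$. We claim that
$\xi^TG(\zeta,\zeta)\bar\xi>0$. Note that every $f\in\ideal{X}_d$ can be written
as $u^T\zeta'$, because $f(q)=0$.

{\it First case}: $\zeta'\ne0$. Among the $u$ are the columns
$\zeta^\alpha(\zeta_ie_j-\zeta_je_i)$ with $|\alpha|=d-2$, where the $e_i$ are
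the standard basis vectors. Hence $\xi$ is proportional to $\zeta'$. All of
$\ideal{X}_d$ then vanishes at $\zeta$, so $\zeta\in X\setminus\{q\}$. By
\eqref{factor}, $\xi^TG(\zeta,\zeta)\bar\xi$ is a positive multiple of
$h(\zeta,\zeta)>0$.

{\it Second case}: $\zeta'=0$, so that we may take $\zeta=q$. For
$f=u^T\zeta'$ we have $df_q(0,\xi)=u(q)^T\xi=0$. Thus $(0,\xi)$ is a tangent
direction, and $\xi^TG(q,q)\bar\xi=\Lev_qh(0,\xi)>0$.

By the claim and compactness, the matrix
$G+\tau\sum_ju_j(\zeta)u_j(\omega)^*$ is positive definite at all
$\zeta=\omega\ne0$ when $\tau$ is large. It still satisfies \eqref{factor}.
Lemma \ref{quillen} now gives
$\langle\zeta,\omega\rangle^\kappa h=\sum_jf_j(\zeta)\overline{f_j(\omega)}$ on
$X\times X$, with $f_j=w_j^T\zeta'$. These $f_j$ span all forms of degree
$\kappa+d$ vanishing at $q$.
\end{proof}

\section{From linear matrices to geometric conditions}\label{necessity}

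We can now state the main result. It uses the following version of (P3).
\begin{itemize}
\item[(P3$^*$)] There is a model $X$ of $Z$ such that $L(p)\cap C=\emptyset$ for
every $p\in X$ with $\pi(p)\notin F$.
\end{itemize}

\begin{theorem}\label{main}
For a non-empty compact set $F\subset\RR^n$, the following are equivalent.
\begin{enumerate}
\item $F$ is a minimal-rank set.
\item There is a linear matrix $A$ of some size $m$, with compact spectrahedron,
such that $F=\spec\cap\calD_{m-2}$ and $\rank A=m-2$ on $F$.
\item $F$ satisfies {\rm(P1)}, {\rm(P2)} and {\rm(P3$^*$)}.
\end{enumerate}
If these hold and the model in {\rm(P3$^*$)} is defined over $\QQ$, then $A$ in
Point 2 can be chosen with rational coefficients.
\end{theorem}

Point 2 obviously implies Point 1. We show here that Point 1 implies Point 3.
The remaining implication occupies Section \ref{construction}.

\begin{proof}[Proof that Point 1 implies Point 3]
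Let $F=\spec\cap\calD_r$, with $\rank A=r$ on $F$. Then $\rank A\le r$ on $Z$.
Near a point of $F$ the matrix $A$ has at least $r$ positive eigenvalues, so it
is positive semidefinite at the nearby real points of $Z$. Thus $F$ is open and
closed in $Z\cap\RR^n$, which is (P1).

Fix $x\in F$. After a translation and a congruence we have $x=0$ and
\[
A(y)=\begin{bmatrix}P(y)&Q(y)\\Q(y)^T&R(y)\end{bmatrix},
\]
where $P(0)=I_r$, and $Q$ and $R$ are homogeneous linear in $y$. We claim that
\begin{equation}\label{injective}
y\in\CC^n,\quad Q(y)=0,\quad R(y)=0\quad\Longrightarrow\quad y=0.
\end{equation}
Since $Q$ and $R$ are real, we may take $y$ real. Then
$A(\tau y)=\diag(P(\tau y),0)$, and the set of $\tau\in\RR$ with
$\tau y\in\spec$ is closed and non-empty. For such $\tau$ the point $\tau y$
lies in $F$, so $P(\tau y)\succ0$. The set is therefore open too. Hence
$\RR y\subset F$, and $y=0$ by compactness.

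The entries of $\Sigma=(\det P)R-Q^T\adj(P)Q$ are minors of $A$ of order $r+1$,
and vanish on $F$. With $\|\cdot\|$ the Frobenius norm, put
\[
g=\tr R-(2-\det P)\tr\Sigma+\|\Sigma\|^2 .
\]
On $F$ we have $g=\tr R$. If $y\in\spec$ and $\tr R(y)\le0$, then $R(y)=0$ and
$Q(y)=0$, so $y=0$. Thus $g>0$ on $F\setminus\{0\}$. Since
$1-(2-\det P)\det P=(1-\det P)^2$, we also have
$g=\|Q\|^2+\|R\|^2+O(|y|^3)$. The quadratic part is positive definite by
\eqref{injective}. This proves (P2).

For (P3$^*$) we use the incidence variety
\[
X=\{(z,K)\in Z\times\mathbb{G}(m-r,m) : A(z)K=0\},
\]
with the Grassmannian in its Pl\"ucker embedding. It maps onto $Z$, and
isomorphically over the open set where the rank is $r$. So it is a model. Let
$p=(z,K)\in X$. Near $p$, choose a regular $m\times(m-r)$ matrix $Y(\zeta)$
whose columns span the second component of $\zeta$. Then
\[
k_y(\zeta,\omega)=\tr\bigl(Y(\omega)^*A(y)Y(\zeta)\bigr)
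\]
is a local kernel. Suppose that its symbol at $p$ vanishes at some $x\in C$. As
$A(x)\succeq0$, we get $A(x)K=0$. Hence $x\in F$ and $K=\ker A(x)$. In the
coordinates above, centered at $x$, the equation $A(z)K=0$ says that $Q$ and $R$
vanish at $(z_1,\ldots,z_n)$. By \eqref{injective}, $z=x\in F$. So $L(p)$ misses
$C$ whenever $z\notin F$.
\end{proof}

Part of this argument survives when the rank is not constant.

\begin{proposition}\label{anyrank}
Suppose that $F=\spec\cap\calD_r$ for some $A$ and $r$. Then a real line through
a non-real point of $Z$ meets $C$ only in points of $F$.
\end{proposition}

\begin{proof}
Let $z$ be the non-real point, and let $y\in C$ lie on the line. For
$u\in\ker A(z)$, the real linear form $u^*A(\cdot)u$ vanishes at $z$, hence at
$y$. Since $A(y)\succeq0$, this gives $A(y)u=0$. So
$\rank A(y)\le\rank A(z)\le r$.
\end{proof}

\section{The construction}\label{construction}

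In this section $F$ satisfies (P1), (P2) and (P3$^*$), and $X$ is a model as in
(P3$^*$). We first glue local kernels into one that is positive pointwise. We
then turn it into a linear matrix of corank one on $F$. Finally we add blocks
that separate $F$ from the rest of the boundary of the spectrahedron.

\subsection{Gluing secant kernels}

\begin{proposition}\label{glue}
There is a secant kernel $k$ such that, for every $y\in F$, the Hermitian kernel
$k_y$ satisfies the hypotheses of Lemma \ref{onezero} with $q=\tilde y$.
\end{proposition}

\begin{proof}
The first hypothesis holds for every secant kernel, by \eqref{secant}. We
express the other two as the positivity of one function on a compact space.

Consider tuples $(y,q,\xi,\theta)$, where $y\in F$, the unit vector $q$
represents $\tilde y$, the unit vector $\xi$ is orthogonal to $q$, and
$\theta\in[0,\pi/2]$. Put $p=q\cos\theta+\xi\sin\theta$ and, for a form $f$,
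\[
\Delta f=\frac{f(p)-f(q\cos\theta)}{\sin\theta}.
\]
This is a polynomial in $q,\xi,\cos\theta,\sin\theta$, equal to $df_q(\xi)$ at
$\theta=0$. Let $\calP$ be the compact set of tuples for which $\Delta$ vanishes
on $\ideal{X}$. For $\theta>0$ this condition means $p\in X$, and every point of
$X\setminus\{\tilde y\}$ occurs as $p$. For $\theta=0$ it means that $\xi$ is a
tangent direction. In particular, $p$ defines a continuous map $\calP\to X$.

To a secant kernel $k_y=\sum c_{\alpha\beta}(y)\zeta^\alpha\bar\omega^\beta$ we
associate the continuous function
$\widehat k=\sum c_{\alpha\beta}(y)\,\Delta\zeta^\alpha\,
\overline{\Delta\zeta^\beta}$ on $\calP$. Since $k_y(q,\cdot)$ and
$k_y(\cdot,q)$ vanish on $X$,
\[
\widehat k=\frac{k_y(p,p)}{\sin^2\theta}\quad\text{if }\theta>0,
\qquad\qquad
\widehat k=\Lev_qk_y(\xi)\quad\text{if }\theta=0.
\]
It therefore suffices to find $k$ with $\widehat k>0$ on $\calP$. These formulas
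and \eqref{leibniz} also give $\widehat{hk}=h(p,p)\,\widehat k$ for every
Hermitian kernel $h$.

We claim that for every $p_0\in X$ some $\widehat k$ is positive on the fiber of
$\calP$ over $p_0$.

{\it First case}: $\pi(p_0)\notin F$. By (P3$^*$), the annihilator in
$\RR^{n+1}$ of the space of symbols at $p_0$ misses the compact convex set
$\{1\}\times C$. By separation, some symbol at $p_0$ is positive on $C$. This is
enough, because $\theta>0$ on the whole fiber.

{\it Second case}: $p_0=\tilde x$ with $x\in F$. Translate so that $x=0$. Take
$g$ from (P2), and let $\ell$ be an affine function that agrees with $g$ on $F$.
Then $f=\ell-g$ vanishes on $Z$. The kernel $k^f$ of \eqref{bezout} has symbol
$\ell$ at $p_0$, which is positive on $F\setminus\{x\}$. This settles the points
of the fiber with $y\ne x$. At the others, $y=x$ and $\theta=0$. The part of
$k^f_x$ that is bilinear in $(s,t)$ equals
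\[
-\tfrac12\,s^T\nabla^2f(0)\,t=\tfrac12\,s^T\nabla^2g(0)\,t .
\]
Hence $\Lev_qk^f_x(\xi)=\frac12\eta^T\nabla^2g(0)\bar\eta$, where
$\eta=d\pi(\xi)$. As $\pi$ is an isomorphism near $\tilde x$, we have
$\eta\ne0$, and this number is positive. The claim is proved.

Since $\calP$ is compact, positivity on a fiber extends to the fibers over a
neighborhood of $p_0$. We obtain finitely many secant kernels $k^{(j)}$, and a
continuous partition of unity $(\rho_j)$ on $X$, such that
$\sum_j\rho_j(p)\,\widehat{k^{(j)}}>0$ on $\calP$.

The functions $p\mapsto h(p,p)$, for Hermitian kernels $h$ of all degrees, form
a real algebra on $X$ that contains the constants and separates points. By the
Stone--Weierstrass theorem, the inequality persists when each $\rho_j(p)$ is
replaced by a suitable $h_j(p,p)$. Multiplying the $h_j$ by powers of
$\langle\zeta,\omega\rangle$, we give all products $h_jk^{(j)}$ the same degree.
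Their sum is the required kernel.
\end{proof}

\subsection{A linear matrix of corank one}

\begin{proposition}\label{corankone}
For every sufficiently large degree $d$, there is a real symmetric linear matrix
$B$ such that
\[
B(y)\succeq0\quad\text{and}\quad\ker B(y)=\RR\,v(\tilde y)
\qquad\text{for all }y\in F.
\]
Here $v$ is a monomial basis of $\CC[\zeta]_d/\ideal{X}_d$, evaluated at a real
representative of $\tilde y$. If $X$ is defined over $\QQ$, then $B$ can be
chosen rational.
\end{proposition}

\begin{proof}
Take $k$ from Proposition \ref{glue}. For $\kappa\ge1$, let $H_\kappa(y)$ be the
Gram matrix of $\langle\zeta,\omega\rangle^\kappa k_y$, and let $F_\kappa$ be
the set of $y\in F$ for which this kernel is $\tilde y$-positive. The sets
$F_\kappa$ increase with $\kappa$, and they cover $F$ by Lemma \ref{onezero}.

For all $y\in F$ we have $H_\kappa(y)v(\tilde y)=0$. So $y\in F_\kappa$ exactly
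when all eigenvalues of $H_\kappa(y)$ but one are positive, and $F_\kappa$ is
open in $F$. By compactness, $F_\kappa=F$ for large $\kappa$. As $v(\tilde y)$
is real, the conjugate of $H_\kappa(y)$ is positive semidefinite with the same
kernel. We take for $B$ the real part of $H_\kappa$.

Since $X$ is real, $B(\pi(\zeta))v(\zeta)=0$ on $X$. The real symmetric linear
matrices with this property form a vector space, on which the conclusion is an
open condition. This space is defined over $\QQ$ when $X$ is.
\end{proof}

Distinct points of $F$ have distinct kernels, so $B$ is positive definite on
$C\setminus F$. If $F$ is the boundary of a convex body, that body is therefore
the spectrahedron of $B$. In higher codimension, $B$ is in general singular at
other points of its spectrahedron as well, and these have to be removed.

\subsection{Isolating the feasible set}

We shall use the following remark twice. Let a continuous family of symmetric
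matrices be positive semidefinite of corank one on $F$. Then so is every
uniformly small symmetric perturbation that has the same kernel vectors in its
kernel.

\begin{proof}[End of the proof of Theorem \ref{main}]
We show that Point 3 implies Point 2. Let $\ideal{X}$ be generated in degrees at
most $d_0$, with $d_0\ge1$. Take $B$ from Proposition \ref{corankone}, with $d$
even and $d>(N+1)(d_0-1)$.

{\it Step 1: detecting $Z$.} Let $M(y)$ be the matrix whose rows are the
coordinates, in the basis $v$, of the forms
\[
(\zeta_{i\nu}-y_i\zeta_{0\nu})\,\zeta^\alpha,
\qquad 1\le i\le n,\quad 0\le\nu\le e,\quad|\alpha|=d-1 .
\]
Its entries are affine in $y$, and $M(y)v(\tilde y)=0$ for $y\in F$. If
$y\notin Z$, the linear forms $\zeta_{i\nu}-y_i\zeta_{0\nu}$ have no common zero
on $X$. By Macaulay's theorem, forms of degree at most $d_0$ with no common zero
in $\PP^N$ generate all forms of degree greater than $(N+1)(d_0-1)$. Hence
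$M(y)$ is injective for $y\notin Z$. Put
\[
B_1(y)=\begin{bmatrix}B(y)&\varepsilon M(y)^T\\ \varepsilon M(y)&I\end{bmatrix}.
\]
For small $\varepsilon>0$ and all $y\in F$, this matrix is positive
semidefinite, with kernel spanned by $(v(\tilde y),0)$. Consequently
$B_1\succ0$ on $C\setminus F$.

By (P1), there is an open neighborhood $U\subset\RR^n$ of $F$ with $U\cap Z=F$.
Shrink it so that, on $U$, the least eigenvalue of $B_1$ is simple and the other
eigenvalues are positive. Let $\lambda=(\lambda',\lambda'')$ be a unit
eigenvector for the least eigenvalue. Let $c$ be the real vector with
$c^Tv=(\sum\zeta_{i\nu}^2)^{d/2}$ on $X$. Then $c^T\lambda'\ne0$ on $F$.
Shrinking $U$ again, we can normalize $\lambda$ by $c^T\lambda'>0$. This makes
$\lambda$ continuous on $U$, with $\lambda'\ne0$.

{\it Step 2: staying close to $C$.} The set $U\cup\{B_1\succ0\}$ is an open
neighborhood of $C$. It contains a compact polytope
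$\Pi=\{\ell_1\ge0,\ldots,\ell_b\ge0\}$, with all $\ell_j$ positive on $C$. Let
$U_0$ be an open neighborhood of $C$ on whose closure all $\ell_j$ are positive.
Put
\[
\Gamma=\{y\in\Pi\setminus U_0 : \det B_1(y)=0\}.
\]
This is a compact subset of $U\setminus Z$. So $M(y)\lambda'(y)$ is continuous
and nowhere zero on $\Gamma$.

The functions $1/\ell$, with $\ell$ affine and positive on $\Pi$, span a dense
subspace of the continuous functions on $\Pi$. Indeed, the closure of their span
contains the derivatives of $1/(1+a^Ty)$ with respect to $a$ at $a=0$, hence all
monomials. We approximate $M\lambda'$ on $\Gamma$ in this way, and append the
functions $\ell$ that are used to the list of the $\ell_j$. This gives constant
vectors $\gamma_j$, equal to zero for $j\le b$, such that
\begin{equation}\label{coupling}
\sum_{j>b}\frac{\gamma_j^TM(y)\lambda'(y)}{\ell_j(y)}>0
\qquad\text{for all }y\in\Gamma .
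\end{equation}
With $\mathbf 1$ the all-ones vector and $j$ running over the enlarged list, put
\[
B_2(y)=\begin{bmatrix}1&\sigma\mathbf 1^T\\
\sigma\mathbf 1&\diag(\ell_j(y))\end{bmatrix},
\]
where $\sigma>0$ is so small that $B_2\succ0$ on $U_0$. If $B_2(y)\succeq0$,
then all $\ell_j(y)$ are positive, so $y\in\Pi$. The kernel of $B_2(y)$ is then
either zero or spanned by $\mu(y)=(1,(-\sigma/\ell_j(y))_j)$.

{\it Step 3: removing the points where both blocks are singular.} Let $W(y)$ be
the matrix of the map $(u',u'')\mapsto(0,(\gamma_j^TM(y)u')_j)$, and put
\[
B_3(y)=\begin{bmatrix}B_1(y)&\delta W(y)^T\\ \delta W(y)&B_2(y)\end{bmatrix}.
\]
For $y\in F$, the matrix $W(y)$ annihilates $(v(\tilde y),0)$. So $B_3$ is
positive semidefinite of corank one on $F$ for small $\delta$. We claim that,
for small $\delta>0$, it has corank at most one on its whole spectrahedron.

Otherwise there are positive numbers $\delta_i\to0$, and points $y_i\to y$ in
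$\Pi$, at which $B_3$ is positive semidefinite of corank at least two. Then
$B_1(y)$ and $B_2(y)$ are positive semidefinite, and their coranks add up to at
least two. Each corank is at most one, so both matrices are singular. Hence
$y\in\Gamma$, and the kernels are spanned by $\lambda(y)$ and $\mu(y)$.

Complete these two vectors to bases of the two blocks. For $(y',\delta)$ near
$(y,0)$, the part of $B_3(y')$ indexed by the remaining basis vectors is
invertible. Let $\chi(y',\delta)$ be the off-diagonal entry of the resulting
$2\times2$ Schur complement. It is a smooth function, and $\chi(y',0)=0$ for all
$y'$. Moreover
\[
\partial_\delta\chi(y,0)=\mu(y)^TW(y)\lambda(y),
\]
which is non-zero by \eqref{coupling}. So $\chi(y_i,\delta_i)\ne0$ for large
$i$, and the corank at $y_i$ is at most one. This contradiction proves the
claim.

{\it Step 4: conclusion.} Let $A=\diag(B,B_3)$. It is positive semidefinite of
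corank two on $F$, and its spectrahedron lies in $\Pi$. Suppose that
$A(y)\succeq0$ has corank at least two. By Step 3, $B(y)$ is singular. From
$B_1(y)\succeq0$ we get $B(y)\succeq\varepsilon^2M(y)^TM(y)$. Thus $M(y)$ is not
injective, and $y\in Z$. Also $B_1(y)$ is singular and $y\in\Pi$, so $y\in U$.
Hence $y\in U\cap Z=F$.

All choices made after that of $B$ are subject to open conditions only. They can
be made rational when $X$ is defined over $\QQ$.
\end{proof}

\section{Effective forms of the criterion}\label{effective}

Property (P3$^*$) quantifies over models. In the following two situations a
single model suffices.

\begin{corollary}\label{smooth}
Suppose that $Z$ is smooth at all its real points outside $F$. Then $F$ is a
minimal-rank set if and only if it satisfies {\rm(P1)}, {\rm(P2)} and
{\rm(P3)}. In that case one can take $r=m-2$, and $A$ rational if $Z$ is defined
over $\QQ$.
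\end{corollary}

\begin{proof}
Isolated points of $Z$ belong to $F$. So, at a real point $z\notin F$, the real
points of $T_zZ$ are covered by the real tangent lines at $z$. By Points 1 and 2
of Lemma \ref{spaces}, (P3) implies (P3$^*$) with $X=Z$. By Points 1 and 3,
(P3$^*$) for any model implies (P3). Now apply Theorem \ref{main}.
\end{proof}

\begin{corollary}\label{curves}
Suppose that $\dim Z\le1$, and let $X_0\to Z$ normalize the singular points of
$Z$ outside $F$. Then $F$ is a minimal-rank set if and only if it satisfies
{\rm(P1)} and {\rm(P2)}, and {\rm(P3$^*$)} holds for the model $X_0$.
\end{corollary}

\begin{proof}
The variety $X_0$ is real and projective, so the graph of $X_0\to Z$ is a model.
Let $X$ be any model. The inverse of $\pi$ defines a map $\varphi\colon X_0\to X$
away from finitely many points, which are smooth points of the curve $X_0$.
Since $X$ is projective, $\varphi$ extends to a morphism. A secant kernel on $X$
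pulls back to a local kernel near any $p\in X_0$, with the same symbol up to a
positive factor. So $L(p)\subset L(\varphi(p))$, and (P3$^*$) for $X$ implies
(P3$^*$) for $X_0$.
\end{proof}

\begin{corollary}\label{decide}
Let $F$ be given by a semialgebraic formula, together with generators
$f_1,\ldots,f_l$ of its ideal, all with real algebraic coefficients. Under the
hypothesis of Corollary \ref{smooth} or of Corollary \ref{curves}, one can decide
whether $F$ is a minimal-rank set, and compute a representation if it is.
\end{corollary}

\begin{proof}
In (P2) we may take $g=\ell+\sum a_if_i$ with $\ell$ and the $a_i$ affine.
Indeed, terms of $a_i$ vanishing to second order at $x$ do not affect the
derivatives of $g$ of order at most two at $x$. Hence (P1), (P2) and (P3) are
first-order sentences over the reals, which are decidable \cite{BPR}.

For curves, Lemma \ref{spaces} determines $L(p)$ except at the finitely many
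$p\in X_0$ over real singular points. Let $\mathcal O$ be the coordinate ring of
a small affine neighborhood of such a point. The solutions in
$(\mathcal O\otimes\overline{\mathcal O})^{n+1}$ of \eqref{secant} and of its
Hermitian conjugate form a syzygy module, whose generators can be computed with
Gr\"obner bases. This module is the complex span of the local kernels. So the
values of its generators at $(p,p)$ cut out $L(p)$.

If the answer is positive, a representation is found by quantifier elimination,
trying each size $m$ in turn.
\end{proof}

\section{Examples}\label{examples}

The first example shows that convexity alone does not decide the question.

\begin{example}
Let $f=x_1^2+x_2^2+x_1^4+x_2^4-2$, and consider the space curves
\[
F_\varphi=\{x\in\RR^3 : f(x_1,x_2)=0,\ x_3=\varphi(x_1,x_2)\}
\]
for real polynomials $\varphi$. All of them satisfy (P1). They satisfy (P2) as
well, with $g(y)=f(y)-(y-x)^T\nabla f(x)+(y_3-\varphi(y_1,y_2))^2$. The plane
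quartic $f=0$ is smooth, hence irreducible, so $Z$ contains the whole complex
graph of $\varphi$ over it.

For $\varphi=x_1x_2$, the $x_2$-axis contains the point $(0,\sqrt{-2},0)$ of
$Z$. It also contains the origin, which lies in $C\setminus F_\varphi$. By
Proposition \ref{anyrank}, this curve is not the feasible set of any
rank-constrained semidefinite program.

For $\varphi=x_1^2+x_2^2$, the curve $Z$ lies on the quadric
$z_0z_3=z_1^2+z_2^2$, and $C$ lies in the solid paraboloid that it bounds. A real
line meeting $C$ therefore meets $Z$ in real points only. The only real point of
$Z$ outside $F_\varphi$ is $(0:0:0:1)$, and the tangent space there lies in the
plane at infinity. By Lemma \ref{spaces}, (P3$^*$) holds with $X=Z$. So this
curve is a minimal-rank set.
\end{example}

In the next example no quadric or determinantal hypersurface through $F$ is
given in advance.

\begin{example}
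Let $Y\subset\PP^n$ be a real algebraic set with no real point at infinity. Let
$\varphi$ be any real polynomial, and put
$f=1-\sum x_i^2-\varepsilon\varphi$. We claim that for small $|\varepsilon|$ the
set $F=\{x\in Y\cap\RR^n : f(x)=0\}$ is empty or a minimal-rank set.

Consider the points of $Y$ that lie on a real line meeting the closed ball of
radius $2$. They form a compact set, which contains all real points of $Y$. It
has no point at infinity, since the point at infinity of such a line is real. So
its points have norm at most some $\rho\ge3$.

For small $|\varepsilon|$, the Hessian of $f$ is negative definite on the real
ball of radius $\rho$, and $f<0$ for $2\le|x|\le\rho$. Then (P2) holds with
$g(y)=(y-x)^T\nabla f(x)-f(y)$. Moreover $C$ lies in the ball of radius $2$, and
$f\ge0$ on $C$. The real points of $Z$ are exactly those of $F$. This gives
(P1), and leaves only non-real points to be checked in (P3).

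Write a real line meeting $C$ as $a+\tau b$, with $|b|=1$, $a\perp b$ and
$|a|\le2$. By Rouch\'e's theorem, $f(a+\tau b)$ has exactly two roots with
$|\tau|\le\rho$ when $|\varepsilon|$ is small, uniformly in the line. Both are
real, because this polynomial is negative at $\tau=\pm2$ and non-negative
somewhere in between. Every point of $Z$ on the line comes from such a root. So
(P3) holds, and Corollary \ref{smooth} applies.
\end{example}

The last example explains why (P3$^*$) is stated with kernels rather than with
limits of lines.

\begin{example}
Let $Z\subset\PP^3$ be a curve with a branch centered outside $F$, given in some
real affine chart by $t\mapsto(t^5,t^7,t^8)$. The quotient
$|\sin8\theta|/(|\sin5\theta|+|\sin7\theta|)$ is bounded. Hence, as non-real
points of the branch approach its center, all limits of the real lines through
them lie in one plane. Nevertheless $L(p)=\PP^3$ at the corresponding point
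$p\in X_0$.

To see this, put $h_a=(s^a-t^a)/(s-t)$. Restricting a secant kernel to the branch
gives power series $c_i(s,t)$ with
\[
c_0+c_1s^5+c_2s^7+c_3s^8=0,\qquad c_1h_5+c_2h_7+c_3h_8=0 .
\]
The first equation gives $c_0(0)=0$. The terms of degree $4$ in the second give
$c_1(0)=0$. Those of degree $6$ give $c_2(0)=0$, since $h_5$ does not divide
$h_7$. If $c_3(0)\ne0$, the terms of degree $7$ give
$h_8\equiv(\alpha s+\beta t)h_7$ modulo $h_5$. Setting $t=1$, we obtain
\[
s^2+s+1=(\alpha s+\beta)(s+1)
\]
at the four primitive fifth roots of unity, hence identically. This fails at
$s=-1$. So all symbols at $p$ vanish. By Corollary \ref{curves}, $F$ is not a
minimal-rank set, however far the branch is from $F$.
\end{example}

\section{Final remarks}

We have characterized the compact feasible sets of rank-constrained semidefinite
programs at the least feasible rank, and shown that the bound $r=m-2$ produces
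all of them. The criterion is explicit and decidable for curves, and for sets
whose Zariski closure has no real singular point outside the set.

Three questions remain open. In the other cases we do not know how to choose the
model in (P3$^*$) canonically. The construction relies on compactness and gives
no bound on $m$, which would be needed to combine it with the complexity
estimates of \cite{Naldi}. Finally, when the rank varies on the feasible set we
have only the necessary condition of Proposition \ref{anyrank}; a full answer
there would include a description of all spectrahedra.

\end{document}
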